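# MINIMAX THRESHOLDS FOR THE AUTOREGRESSIVE AND MOVING-AVERAGE BANDWIDTHS OF A LARGE GAUSSIAN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banded covariance matrices and banded precision matrices are the two edges of one family. It is indexed by an autoregressive bandwidth $a$ and a moving-average bandwidth $b$, and it contains all time-varying ARMA$(a,b)$ covariances. This paper determines how weak a departure from a given pair $(a,b)$ can be detected from $n$ Gaussian observations in dimension $p$, when the eigenvalues are bounded away from zero and infinity. Departure is measured by the average squared distance of fixed-size past–future blocks from the rank that the model permits. For fixed $(a,b)$, with $m=\min(a,b)$ and $n\ge 8(a+1)$, the minimax threshold has order $n^{-1}p^{-1/(2m+2)}$. In the worst case, therefore, only the two pure models enjoy the gain $p^{-1/2}$ from pooling along the diagonal. A ridge ratio of sums of minors attains the threshold. For fixed $n$, the threshold decays polynomially in $p$ if and only if $n\ge 2m+2$. Up to logarithmic factors, we also obtain the thresholds for Frobenius separation under exponentially decaying covariances, and for exact recovery of $b$ when $a$ is fixed.

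*Key words and phrases:* ARMA order, banding, covariance matrix, large $p$ small $n$, minimax testing, precision matrix, quasiseparable matrix.

## 1. Introduction

Covariance and precision matrices enter almost every multivariate procedure, and neither can be estimated well without structure when the dimension $p$ exceeds the sample size $n$. For ordered variables there are two standard structures. One bands the covariance matrix (Bickel and Levina, 2008). The other bands the precision matrix, or equivalently its Cholesky factor (Wu and Pourahmadi, 2003). Either choice requires a bandwidth.

Several methods determine the bandwidth once the structure is chosen. For the covariance matrix, see Cai and Jiang (2011), Qiu and Chen (2012), Bien, Bunea and Xiao (2016), and Wang, Xu and Zheng (2022). For the precision matrix, see An, Guo and Liu (2014) and Lee and Lin (2018). Zhu et al. (2025) handle each case with the same ridge ratio criterion, applied to averages over subdiagonals. Averaging is what makes a large dimension helpful. By the usual theory of quadratic statistics (Ingster and Suslina, 2003; Cai and Ma, 2013), a subdiagonal can be detected when its mean square is of order $n^{-1}p^{-1/2}$, far below the noise in any one entry.

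In their data analyses, Zhu et al. (2025) decide from plots which of the two matrices to band. However, neither need be banded. For example, adding independent measurement errors to an autoregression generally produces a matrix with neither structure. The natural common extension is the time-varying ARMA model, which is used for longitudinal covariances (Lee, Baek and Daniels, 2017). It has two bandwidths, $a$ and $b$. We ask how much a large dimension helps in determining them.

The algebraic side of this question is classical. ARMA orders are characterized by ranks of past–future covariance blocks (Akaike, 1976; Beguin, Gouriéroux and Monfort, 1980; Tsay and Tiao, 1985). The nonstationary version is the theory of quasiseparable matrices (Dewilde and van der Veen, 1998; Eidelman and Gohberg, 1999; Strang and Nguyen, 2004). The recent preprint arXiv:2612.32262 uses such ranks, for both the covariance matrix and its inverse, to identify ARMA orders in panels. On the statistical side, rank hypotheses are singular where the rank drops. Chen and Fang (2019) and Sturma, Drton and Leung (2022) construct tests that remain valid there. To our knowledge, the minimax threshold has not been determined when both bandwidths are positive.

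We determine it for Gaussian data with bounded eigenvalues, without stationarity. Let $m=\min(a,b)$, and measure the signal on past and future windows of length $L\ge a+1$. The main findings are as follows.

1. Suppose that $n\ge8(a+1)$ and $p-|a-b|\ge 2L$. Then the minimax threshold has order
$$\frac Ln\left(\frac{L}{p-|a-b|}\right)^{1/(2m+2)}$$
whenever this quantity is at most one. The constants depend only on $m$ and the eigenvalue bounds. The exponent is the familiar $1/2$ for the pure models, but it is $1/4$ for $(a,b)=(1,1)$ and $1/6$ for $(2,2)$.

2. For fixed $a,b,L$ and $n$, the threshold is $p^{-1/(2m+2)+o(1)}$ if $n\ge2m+2$. If $n\le 2m+1$, no procedure gains any positive power of $p$.

The new content lies in the cases $m\ge1$. Several ingredients are borrowed. Unbiasedness of scaled Wishart minors is classical; see Drton, Massam and Olkin (2008). Ratios of elementary symmetric polynomials are related to low-rank approximation error in the volume sampling of Deshpande et al. (2006). Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2020). The sample size result also uses Fischer's inner product on polynomials (Shapiro, 1989).

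Section 2 constructs the criterion and states the minimax results. Section 3 applies them to goodness of fit and to bandwidth selection, and Section 4 concludes. All proofs are in the Supplementary Material that follows the conclusion.

## 2. Criterion Construction

### 2.1. Motivation and construction

Write $\Sigma=(\sigma_{ij})_{p\times p}$ and $\Omega=\Sigma^{-1}$. Intervals denote sets of integers in $\{1,\ldots,p\}$, and $\Sigma_{I,J}$ is the submatrix with rows $I$ and columns $J$. Singular values are denoted by $s_1\ge s_2\ge\cdots$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1.** *$\mathbf X_1,\ldots,\mathbf X_n$ are independent $N_p(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa>1$.*

An unknown mean can be removed by an orthogonal transformation, at the cost of one observation.

For integers $a,b\ge0$, let $\mathcal B(a,b)$ be the set of positive definite matrices such that
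$$\operatorname{rank}\Sigma_{(l+b-a,\,p],\,[1,\,l]}\le a,\qquad 1\le l\le p. \tag{2.1}$$
Throughout,
$$m=\min(a,b),\qquad k=m+1,\qquad d=|a-b|,\qquad N=p-d.$$
Given a window length $L$ and a position $1\le l<N$, define the past, middle and future sets
$$P_l=(l-L,l],\qquad M_l=(l,l+d],\qquad F_l=(l+d,l+d+L].$$
We discard the middle variables if $a\le b$, and condition on them if $a>b$:
$$H_l=\begin{cases}\Sigma_{F_l,P_l},&a\le b,\\ \Sigma_{F_l,P_l}-\Sigma_{F_l,M_l}\Sigma_{M_l,M_l}^{-1}\Sigma_{M_l,P_l},&a>b.\end{cases}$$
Let $H_l^\infty$ denote this matrix when $L=\infty$. The next proposition collects essentially classical facts in the form that we need.

**Proposition 1.**

(i) *$\Sigma\in\mathcal B(a,b)$ if and only if $\operatorname{rank}H_l^\infty\le m$ for all $l$. The classes increase in $a$ and in $b$.*

(ii) *$\Sigma\in\mathcal B(a,b)$ if and only if $\Omega\in\mathcal B(b,a)$. In particular, $\mathcal B(0,K)$ and $\mathcal B(K,0)$ are the models in which $\Sigma$ and $\Omega$, respectively, have bandwidth at most $K$.*

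(iii) *$\mathcal B(a,b)$ contains the covariance matrix of every process*
$$Y_t=\sum_{r=1}^a\phi_{tr}Y_{t-r}+\epsilon_t+\sum_{r=1}^b\theta_{tr}\epsilon_{t-r},\qquad 1\le t\le p, \tag{2.2}$$
*with independent nondegenerate Gaussian $\epsilon_t$, where terms with nonpositive index are omitted. If $a\le b$, these matrices are dense in $\mathcal B(a,b)$.*

We measure departure from $\mathcal B(a,b)$ by
$$h(a,b)=\frac1N\sum_{l=1}^{N-1}t_l,\qquad t_l=\sum_{i>m}s_i(H_l)^2=\min_{\operatorname{rank}A\le m}\|H_l-A\|_F^2. \tag{2.3}$$
This quantity is nondecreasing in $L$ and vanishes on $\mathcal B(a,b)$. For $L=1$, we have $h(0,K-1)=(p-K+1)^{-1}\sum_l\sigma_{l,l+K}^2$, which is essentially the signal $h(K)$ of Zhu et al. (2025).

The plug-in estimator of $t_l$ has a bias that averaging over $l$ does not remove. We therefore work with polynomials. Let $e_r(A)$ be the sum of the principal $r\times r$ minors of $A$, with $e_0=1$, and put
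$$V_{l,r}=e_r(H_lH_l^\top).$$
This is the sum of the squared $r\times r$ minors of $H_l$. Hence $V_{l,k}=0$ exactly when $\operatorname{rank}H_l\le m$.

Form four disjoint groups of $\lfloor n/4\rfloor$ observations. Let $\mathbb X_I^{(g)}$ be the data matrix of group $g$, restricted to the columns $I$. If $a>b$, let $\Pi_l^{(g)}$ be the orthogonal projection onto the column space of $\mathbb X^{(g)}_{M_l}$. Otherwise, let $\Pi_l^{(g)}=0$. With $n_1=\lfloor n/4\rfloor-(a-b)_+$ and $(n_1)_r=n_1!/(n_1-r)!$, define
$$S_l^{(g)}=\mathbb X_{F_l}^{(g)\top}\big(I-\Pi_l^{(g)}\big)\mathbb X_{P_l}^{(g)},\qquad \hat V_{l,r}^{(g,g')}=\frac{e_r\big(S_l^{(g)}S_l^{(g')\top}\big)}{(n_1)_r^2}.$$

For $g\ne g'$, this is unbiased for $V_{l,r}$. Its variance, however, can differ between positions by powers of $n$, so positions with strong dependence could hide the signal elsewhere. We equalize the variances with the ridge $\nu=L/n$:
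$$T(a,b)=\frac1N\sum_{l=1}^{N-1}\frac{\hat V_{l,k}^{(1,2)}}{\hat G_l},\qquad \hat G_l=\nu^m+\sum_{r=1}^m\nu^{m-r}\big|\hat V_{l,r}^{(3,4)}\big|. \tag{2.4}$$
The $e_r$ are, up to sign, coefficients of a characteristic polynomial, so no minors need to be enumerated.

### 2.2. Minimax properties

**Assumption 2.** *$L\ge a+1$ and $N\ge2L$.*

Define
$$\tau=\tau(a,b)=\frac Ln\left(\frac LN\right)^{1/2},\qquad \rho=\frac Ln\left(\frac LN\right)^{1/(2m+2)}.$$
The following theorem gives the level and power of the criterion.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $n\ge8(a+1)$, and $0<\alpha<1/2$. There are constants $C_1,C_2\ge1$, depending only on $(m,\kappa,\alpha)$, such that the following hold for every $\lambda\ge C_1$.*

(i) *If $\Sigma\in\mathcal B(a,b)$, then $\mathbb P\{T(a,b)>\lambda\tau\}\le\alpha$.*

(ii) *If $h(a,b)\ge C_2\lambda\rho$, then $\mathbb P\{T(a,b)>\lambda\tau\}\ge1-\alpha$.*

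(iii) *The conclusion of (ii) also holds if $N^{-1}\sum_lt_l\,1\{s_m(H_l)^2\ge\nu\}\ge C_2\lambda\tau$, where $s_0=\infty$.*

To state the converse, let
$$\mathcal R(\delta)=\inf_\psi\Big\{\sup_{\Sigma\in\mathcal B(a,b)}\mathbb P_\Sigma(\psi=1)+\sup_{\Sigma:\,h(a,b)\ge\delta}\mathbb P_\Sigma(\psi=0)\Big\}.$$
The infimum is over all tests, both suprema are subject to Assumption 1, and an empty supremum is zero. The minimax threshold is $\delta^*=\inf\{\delta>0:\mathcal R(\delta)\le1/2\}$.

**Theorem 2.** *Suppose that Assumption 2 holds, $n\ge1$, and $0<\alpha<1/2$. There is $c>0$, depending only on $(m,\kappa,\alpha)$, such that $\mathcal R(c\min\{1,\rho\})\ge1-\alpha$. Consequently, if $n\ge8(a+1)$ and $\rho\le1$, then*
$$\delta^*\asymp\frac Ln\left(\frac{L}{p-|a-b|}\right)^{1/(2\min(a,b)+2)},$$
*with constants depending only on $(m,\kappa)$.*

**Remark 1.** The loss comes from positions where the dependence permitted by the model is itself below the noise. For $m=1$, compare a randomly oriented block having squared singular values $(2u,0)$ with one having $(u,u)$. The first obeys the model and the second does not, yet their moments agree up to order three. Theorem 1(iii) shows that the same statistic recovers the exponent $1/2$ when the signal lies at positions whose first $m$ singular values are above the noise.

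### 2.3. The minimal sample size

The next theorem gives the exponent of $p$ for every fixed sample size.

**Theorem 3.** *Fix $a$, $b$, $\kappa>1$, $L\ge a+1$ and $n\ge1$. Then*
$$\lim_{p\to\infty}\frac{\log(1/\delta^*)}{\log p}=\begin{cases}\dfrac1{2m+2},&n\ge2m+2,\\[2mm] 0,&n\le2m+1.\end{cases}$$

Thus both the exponent and the necessary number of observations depend only on the smaller bandwidth. The upper bound uses a variant of (2.4) that needs no regression on the middle variables.

**Remark 2.** The lower bounds in Theorems 2 and 3 persist if the null hypothesis is restricted to the processes (2.2), with no bound on their coefficients. Indeed, the null matrices in the proofs belong to $\mathcal B(m,b)$ and have eigenvalues strictly inside $[1/\kappa,\kappa]$. By Proposition 1(iii), they are limits of ARMA$(m,b)$ covariances. The rejection probability of any test is continuous in $\Sigma$.

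## 3. Application to Goodness of Fit and Bandwidth Selection

We first remove the window from the definition of the signal. Let $A=\Sigma$ if $a\le b$, and $A=\Omega$ if $a>b$. Define
$$D^2(a,b)=\min\big\{\|A-\tilde A\|_F^2:\ \tilde A\text{ symmetric},\ \operatorname{rank}\tilde A_{(l+d,\,p],\,[1,\,l]}\le m\text{ for all }l\big\}.$$
In the pure models, this is the sum of the squared entries outside the band.

**Assumption 3.** *$|\sigma_{ij}|\le\kappa\beta^{|i-j|}$ for a constant $0<\beta<1$.*

Define $\delta_F^*$ in the same way as $\delta^*$, with $D^2(a,b)/p$ in place of $h(a,b)$ and with both hypotheses subject to Assumptions 1 and 3.

**Theorem 4.** *There are constants $c,C>0$, depending only on $(a,b,\kappa,\beta)$, such that, for $n\ge8(a+1)$ and $p\ge C\log(np)$,*
$$\frac{c}{n\,p^{1/(2m+2)}}\le\delta_F^*\le\frac{C\{\log(np)\}^{3/2}}{n\,p^{1/(2m+2)}}.$$

We next turn to selection. For a fixed $a$, let
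$$K_a=\min\{b:\Sigma\in\mathcal B(a,b)\}.$$
This is the bandwidth that remains after allowing $a$ autoregressive terms. The covariance bandwidth is $K_0$, and the precision bandwidth is the smallest $a$ with $K_a=0$. Given an upper bound $\bar K\ge1$, we take the last index at which the criterion signals, as in the valley-cliff rule of Zhu et al. (2025):
$$\hat K_a=1+\max\{0\le b<\bar K:T(a,b)>\lambda\tau(a,b)\},\qquad\max\emptyset=-1.$$
For $K\ge1$, put $\rho_K=n^{-1}(p-|K-1-a|)^{-1/(2\min\{a+1,K\})}$.

**Theorem 5.** *Suppose that Assumption 1 holds, $L\ge a+1$, $n\ge8(a+1)$, $p\ge\bar K+a+2L$, and $0<\alpha<1/4$. There are constants $c,C,C'>0$, depending only on $(a,L,\kappa,\alpha)$, such that the following hold with $\lambda=C\{\log(3\bar K)\}^{2(a+1)^2}$ and $1\le K\le\bar K$.*

(i) *$\mathbb P(\hat K_a>K_a)\le\alpha$ for every $\Sigma$.*

(ii) *If $K_a=K$ and $h(a,K-1)\ge C'\lambda\rho_K$, then $\mathbb P(\hat K_a=K)\ge1-2\alpha$.*

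(iii) *For every estimator $\tilde K$ with property (i), the infimum of $\mathbb P(\tilde K=K)$ over matrices with $K_a=K$ and $h(a,K-1)\ge c\rho_K$ is at most $2\alpha$.*

The selector is therefore optimal up to a constant when $\bar K$ is bounded, and up to a power of $\log(3\bar K)$ in general.

## 4. Conclusion

For Gaussian data with bounded eigenvalues, the benefit of a large dimension in determining the two bandwidths is governed by the smaller one, $m$. The best possible gain is $p^{-1/(2m+2)}$, and $2m+2$ observations are necessary and sufficient for any polynomial gain.

The results are theoretical. The critical values involve constants that depend on $\kappa$, and we have not developed a finite-sample calibration. Other open questions are the dependence on a growing $m$, the exact logarithmic factors in Section 3, and the Frobenius threshold under polynomial decay.

## Supplementary Material

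In S2–S4, the constants $c,C>0$ depend only on $(m,\kappa,\alpha)$. In S5–S7, they may also depend on the parameters fixed in the theorem concerned. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

We use two standard facts about Gaussian spaces (Janson, 1997).

* A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\|f\|_q\le q^{j/2}\|f\|_2$ for $q\ge2$ (hypercontractivity).
* Conditional expectation given a Gaussian subspace with orthogonal projection $Q$ acts on the $j$th Wiener chaos as $Q^{\otimes j}$.

### S1. Proof of Proposition 1

(i) For $a\le b$, the equivalence is the definition. Let $a>b$. The block in (2.1) with index $l+d$, for $1\le l<N$, contains the invertible matrix $\Sigma_{M_l,M_l}$, whose Schur complement is $H_l^\infty$. Its rank is therefore $d+\operatorname{rank}H_l^\infty$. The remaining blocks have at most $d$ rows or at most $d$ columns. For monotonicity, note that increasing $b$ only removes rows, while increasing $a$ by one adds at most one row.

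(ii) By symmetry, it suffices to take $a\ge b$. Let $P=[1,l]$ and $F=(l+d,p]$. Let $\Xi$ be the conditional covariance matrix of the variables in $P\cup F$ given those in $M_l$. Then $\Xi^{-1}=\Omega_{P\cup F,P\cup F}$, so
$$\Omega_{F,P}=-\Omega_{F,F}\,H_l^\infty\,\Xi_{P,P}^{-1}. \tag{S.1}$$
Thus $\Omega_{F,P}$ and $H_l^\infty$ have the same rank.

(iii) Under (2.2), $\sigma_{tj}=\sum_r\phi_{tr}\sigma_{t-r,j}$ for $j<t-b$. Hence all rows of the block in (2.1) are spanned by those with indices in $(l+b-a,l+b]$.

Conversely, let $1\le a\le b$ and $\Sigma\in\mathcal B(a,b)$. The realization theorem for triangular arrays whose off-diagonal blocks have rank at most $a$ (Dewilde and van der Veen, 1998; Eidelman and Gohberg, 1999) gives $u_i,v_j\in\mathbb R^a$ and $A_l\in\mathbb R^{a\times a}$ with
$$\sigma_{ij}=u_i^\top A_{i-d-1}\cdots A_{j+1}v_j,\qquad i-j>d.$$
Perturb these generators slightly and generically, keeping $\Sigma$ symmetric and positive definite. For each $t\ge b+2$, the $a$ vectors $u_{t-r}^\top A_{t-r-d-1}\cdots A_{t-b}$, $1\le r\le a$, then form a basis.

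We can therefore choose $\phi_{tr}$ so that $Z_t=Y_t-\sum_r\phi_{tr}Y_{t-r}$ is uncorrelated with $Y_j$ for all $j<t-b$. The covariance matrix of $Z$ has bandwidth at most $b$, and so does its Cholesky factor. This gives (2.2). For $a=0$, take $Z=Y$. $\square$

### S2. Auxiliary lemmas

**Lemma 1.** *Let $W_l\subset\{1,\ldots,p\}$ be sets such that each index belongs to at most $D_0$ of them. Let $f_l$ be a square-integrable function of the data columns in $W_l$. Under Assumption 1,*
$$\operatorname{Var}\Big(\sum_lf_l\Big)\le\kappa^2D_0\sum_l\operatorname{Var}(f_l).$$

*Proof.* In the Gaussian space spanned by the data, let $Q_l$ project onto the span of the entries in the columns $W_l$. For $v=x^\top\mathbf X_i$,
$$\sum_l\|Q_lv\|_2^2=\sum_l(\Sigma x)_{W_l}^\top\Sigma_{W_l,W_l}^{-1}(\Sigma x)_{W_l}\le\kappa D_0\|\Sigma x\|^2\le\kappa^2D_0\|v\|_2^2.$$
Different observations span orthogonal subspaces preserved by $Q_l$, so $\sum_lQ_l\preceq\kappa^2D_0I$.

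For $j\ge1$, we have $Q_l^{\otimes j}\preceq Q_l\otimes I^{\otimes(j-1)}$. The conditional expectations $E_l$ given the columns $W_l$ thus satisfy $\sum_lE_l\preceq\kappa^2D_0I$ on mean-zero functions. Center each $f_l$ and put $f=\sum_lf_l$. Then
$$\|f\|_2^2=\sum_l\langle f_l,E_lf\rangle\le\Big(\sum_l\|f_l\|_2^2\Big)^{1/2}(\kappa^2D_0)^{1/2}\|f\|_2.\qquad\square$$

In the next two lemmas, assume the conditions of Theorem 1, fix $l$, and drop it from the notation. Put
$$G^{(r)}=\sum_{j=0}^{r-1}\nu^{r-1-j}V_j,\qquad G=G^{(k)}.$$
Thus $G^{(1)}=1$ and $G^{(r+1)}=\nu G^{(r)}+V_r$.

**Lemma 2.** *For $1\le r\le k$ and $g\ne g'$, the statistic $\hat V_r=\hat V_r^{(g,g')}$ satisfies*
$$\mathbb E\hat V_r=V_r,\qquad\operatorname{Var}(\hat V_r)\le C\big\{(\nu G^{(r)})^2+V_rG^{(r)}/n\big\}.$$

*Proof.* We have $n_1\ge n/8\ge k$. By Gaussian regression, $S^{(g)}$ has the law of $\sum_{i=1}^{n_1}y_ix_i^\top$. Here the $(x_i,y_i)$ are i.i.d. centered Gaussian vectors with covariance at most $\kappa I$, and $\mathbb Ey_ix_i^\top=H$. Put $D_i=y_ix_i^\top-H$. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}(y_i^\top Ax_i)\le\kappa^2\|A\|_F^2$. So the covariance operator $\mathcal C$ of $D_i$ has norm at most $\kappa^2$.

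Let $\Lambda^rA$ be the matrix of $r\times r$ minors of $A$. Equivalently, $\Lambda^rA=\mathcal A A^{\otimes r}\mathcal A$, where $\mathcal A$ denotes the orthogonal projection onto antisymmetric tensors. The Cauchy–Binet formula gives $e_r(AB^\top)=\langle\Lambda^rA,\Lambda^rB\rangle$.

Since $y_ix_i^\top$ has rank one, all terms with a repeated sample index vanish in the expansion of $\Lambda^rS^{(g)}$. Also, $\mathcal A(A_1\otimes\cdots\otimes A_r)\mathcal A$ is symmetric in its factors. Therefore
$$\frac{\Lambda^rS^{(g)}}{(n_1)_r}=\Lambda^rH+\sum_{j=1}^r\binom rj\binom{n_1}j^{-1}\sum_{i_1<\cdots<i_j}\mathcal L_j(D_{i_1}\otimes\cdots\otimes D_{i_j}), \tag{S.2}$$
where $\mathcal L_j(Z)=\mathcal A(Z\otimes\Lambda^{r-j}H)\mathcal A$. With Frobenius norms on both sides, the map $\mathcal L_j$ has squared norm at most $V_{r-j}$. Its rank is at most $L^{2j}$.

The random terms in (S.2) are centered, and terms with distinct index sets are uncorrelated. The covariance operator of (S.2) is thus
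$$\Gamma=\sum_{j=1}^r\binom rj^2\binom{n_1}j^{-1}\mathcal L_j\,\mathcal C^{\otimes j}\mathcal L_j^*.$$
It follows that
$$\|\Gamma\|\le C\sum_{j=1}^rn^{-j}V_{r-j}\le\frac{CG^{(r)}}n,\qquad\|\Gamma\|_F\le C\sum_{j=1}^r\nu^jV_{r-j}=C\nu G^{(r)}.$$
Finally, $\hat V_r$ is the inner product of two independent copies of (S.2). Its mean is $\|\Lambda^rH\|_F^2=V_r$, and its variance is $2\langle\Lambda^rH,\Gamma\Lambda^rH\rangle+\|\Gamma\|_F^2$. $\square$

**Lemma 3.** *The ratio $w=G/\hat G$ satisfies $\mathbb Ew^{-1}\le C$ and $\|w\|_q\le Cq^{2km}$ for all $q\ge2$.*

*Proof.* Write $\hat V_r=\hat V_r^{(3,4)}$, and put
$$\xi_r=\frac{|\hat V_r-V_r|}{\nu G^{(r)}+(\nu G^{(r)}V_r)^{1/2}}.$$
The statistic $\hat V_r$ has the law of a Gaussian polynomial of degree at most $4r$. Lemma 2 and hypercontractivity give $\|\xi_r\|_q\le Cq^{2r}$. In particular, $\mathbb E|\hat V_r|\le CG^{(r+1)}$. Since $\nu^{m-r}G^{(r+1)}\le G$, we obtain $\mathbb E\hat G\le CG$.

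For the other direction, use $\xi_r(\nu G^{(r)}V_r)^{1/2}\le(\xi_r^2\nu G^{(r)}+V_r)/2$ to obtain
$$G^{(r+1)}\le2|\hat V_r|+(1+\xi_r)^2\nu G^{(r)}.$$
Define $\hat G^{(1)}=1$ and $\hat G^{(r+1)}=\nu\hat G^{(r)}+|\hat V_r|$, so that $\hat G^{(k)}=\hat G$. Then
$$\frac{G^{(r+1)}}{\hat G^{(r+1)}}\le\max\Big\{2,\ (1+\xi_r)^2\frac{G^{(r)}}{\hat G^{(r)}}\Big\}.$$
By induction, $w\le2\prod_{r=1}^m(1+\xi_r)^2$. Hölder's inequality completes the proof, because $\sum_{r=1}^m4r=2km$. $\square$

For symmetric matrices $\Delta,\Delta'$, define $\Phi_j$ by
$$\det(I-z\Delta\Delta')^{-n/2}=\sum_{j\ge0}z^j\Phi_j(\Delta,\Delta').$$
It is a homogeneous polynomial of degree $j$ in each argument.

**Lemma 4.** *Let $\pi_0,\pi_1$ be probability measures on symmetric matrices of norm at most $1/2$ and rank at most $2k$. Let $0<\eta<1$. Set $\Delta=0$ with probability $\eta$, and otherwise draw $\Delta$ from $\pi_i$. Let $\mathsf P_i$ be the resulting law of $n$ observations from $N(0,I+\Delta)$. Then, with $\mu=\pi_1-\pi_0$,*
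$$\chi^2(\mathsf P_1,\mathsf P_0)\le\frac1\eta\sum_{j\ge0}\iint\Phi_j\,d\mu\,d\mu,\qquad|\Phi_j(\Delta,\Delta')|\le\binom{nk+j-1}j\operatorname{rad}(\Delta\Delta')^j,$$
*where $\operatorname{rad}$ is the spectral radius.*

*Proof.* Let $f_\Delta$ be the joint density given $\Delta$. Gaussian integration gives $\int f_\Delta f_{\Delta'}/f_0=\det(I-\Delta\Delta')^{-n/2}$. The matrix $\Delta\Delta'$ has at most $2k$ nonzero eigenvalues. Hence its series is dominated coefficientwise by that of $\{1-z\operatorname{rad}(\Delta\Delta')\}^{-nk}$. This proves the second bound and justifies termwise integration. The first bound follows because the density of $\mathsf P_0$ is at least $\eta f_0$. $\square$

We apply Lemma 4 to $R$ independent blocks of variables. Suppose that the first prior is supported on the null hypothesis, and that the second gives the alternative probability at least $1-\eta'$. By Le Cam's argument, the sum of the two maximal error probabilities of any test is at least
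$$1-\eta'-\tfrac12\big[\exp\{R\chi^2(\mathsf P_1,\mathsf P_0)\}-1\big]^{1/2}. \tag{S.3}$$

### S3. Proof of Theorem 1

Put $g_l=V_{l,k}/G_l$ and $\bar g=N^{-1}\sum_lg_l$. Let $\mathcal F$ be the $\sigma$-field generated by groups 3 and 4. Each variable enters at most $2L+(a-b)_+\le3L$ terms of $T=T(a,b)$. Lemmas 1 and 2 give
$$\mathbb E(T\mid\mathcal F)=\frac1N\sum_lw_lg_l,\qquad\operatorname{Var}(T\mid\mathcal F)\le\frac{CL}{N^2}\sum_lw_l^2\Big(\nu^2+\frac{g_l}n\Big). \tag{S.4}$$
By Lemma 3 and $\nu/N\le\tau$,
$$\mathbb E\operatorname{Var}(T\mid\mathcal F)\le C(\tau^2+\tau\bar g).$$
Under the null hypothesis, all $g_l$ vanish. Part (i) follows from Chebyshev's inequality.

Now let $\bar g>0$. The Cauchy–Schwarz inequality gives
$$\mathbb E(T\mid\mathcal F)\ge\frac{\bar g^2}{N^{-1}\sum_lg_l/w_l}.$$
The denominator has mean at most $C\bar g$ by Lemma 3. By the Markov and Chebyshev inequalities, with probability at least $1-\alpha$,
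$$T\ge c\bar g-C(\tau^2+\tau\bar g)^{1/2}.$$
It therefore suffices to show that $\bar g\ge cC_2\lambda\tau$, and then to choose $C_2$ large.

Fix $l$ with $t_l>0$, and write $x_i=s_i(H_l)^2$. For $1\le j\le k$,
$$jV_{l,j}=\sum_{|I|=j-1}\Big(\prod_{i\in I}x_i\Big)\sum_{i\notin I}x_i\ \ge\ V_{l,j-1}\sum_{i\ge j}x_i\ \ge\ V_{l,j-1}t_l. \tag{S.5}$$
Thus $V_{l,r}\le(k/t_l)^{k-r}V_{l,k}$ for $r\le k$, which gives
$$g_l\ge k^{-k}\frac{t_l^k}{(t_l+\nu)^m}.$$
The right side is a convex function of $t_l\ge0$, because $(t,y)\mapsto t^k/y^{k-1}$ is convex for $t\ge0$ and $y>0$. It also vanishes at zero. Jensen's inequality yields $\bar g\ge ch^k/(h+\nu)^m$, where $h=h(a,b)$.

Suppose that $h\ge C_2\lambda\rho$. If $h\le\nu$, then $\bar g\ge c(C_2\lambda)^k\rho^k/\nu^m=c(C_2\lambda)^k\tau$. If $h>\nu$, then $\bar g\ge ch\ge cC_2\lambda\tau$, since $\rho\ge\tau$. This proves (ii).

Finally, if $x_m\ge\nu$, the first inequality in (S.5) gives $jV_{l,j}\ge\nu V_{l,j-1}$ for $j\le m$. Hence $G_l\le CV_{l,m}$ and $g_l\ge ct_l$. This proves (iii). $\square$

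### S4. Proof of Theorem 2

*Step 1: placing the blocks.* Choose $l_1,\ldots,l_R\in[L,N-L]$ at mutual distances at least $2L+(a-b)_+$, such that all the sets $P_{l_i}$ and $F_{l_i}$ are disjoint. Each choice excludes at most $8L+2(a-b)_+\le10L$ positions. A greedy choice therefore gives
$$N/(12L)\le R\le N/L.$$

*Step 2: the priors.* Let $x^{(0)}=(0,1/k,\ldots,(k-1)/k)$, and consider the monic polynomial with these simple roots. Change its constant term slightly, in the direction that moves the zero root to the right. The new roots form a vector $x^{(1)}\in(0,1)^k$. The two vectors have the same elementary symmetric polynomials of degrees $1,\ldots,k-1$.

Let $\eta=\alpha/8$ and $u=c_0\min\{1,\rho\}$, with $c_0$ small. Under prior $\iota\in\{0,1\}$, independently for each $i$, set $B_i=0$ with probability $\eta$. Otherwise set
$$B_i=U\operatorname{diag}\big(\sqrt{ux^{(\iota)}}\big)\tilde U^\top,$$
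where $U,\tilde U$ are independent uniform $L\times k$ matrices with orthonormal columns.

Let $\Sigma$ be the identity matrix, with $B_i$ inserted at $F_{l_i}\times P_{l_i}$ and $B_i^\top$ at $P_{l_i}\times F_{l_i}$. Its eigenvalues lie in $[1-\sqrt u,1+\sqrt u]$, which is strictly inside $[1/\kappa,\kappa]$ for small $c_0$.

*Step 3: the first prior is null.* Under this prior, each $B_i$ has rank at most $m$. If $a\le b$, the block in (2.1) meets $B_i$ only when $|l-l_i|<L$. This holds for at most one $i$, so $\Sigma\in\mathcal B(a,b)$. If $a>b$, the intervals $P_{l_i}\cup M_{l_i}\cup F_{l_i}$ are disjoint, so $\Sigma\in\mathcal B(b,b)\subset\mathcal B(a,b)$.

*Step 4: the second prior has signal.* Let $j_0=\lfloor(L-k)/2\rfloor$, so that $j_0+1\ge L/(2k)$. Delete the first $j_0$ rows of $U$. The smallest singular value of the remaining matrix is almost surely positive for each $L\ge k$, and it tends in probability to $2^{-1/2}$ as $L\to\infty$. Hence there is $c_1>0$, independent of $L$, such that it exceeds $c_1$ with probability at least $1-\eta/2$.

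Call block $i$ good if $B_i\ne0$ and this bound holds for both $U$ and $\tilde U$. By Markov's inequality, at least half of the blocks are good with probability at least $1-4\eta$.

For $0\le j\le j_0$, the matrix $H_{l_i+j}$ contains $B_i$ with its first $j$ rows and columns deleted. This also holds when $a>b$, because the retained future variables are uncorrelated with those in $M_{l_i+j}$. For a good block, it follows that $t_{l_i+j}\ge c_1^4u\min_rx_r^{(1)}$. These positions are all distinct. Thus $h(a,b)\ge cu$ with probability at least $1-4\eta$.

*Step 5: the two mixtures are close.* Apply Lemma 4 with
$$\Delta=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad B=U\operatorname{diag}(s)\tilde U^\top.$$
After averaging over $U$ and $\tilde U$, the polynomial $\Phi_j(\Delta,\Delta')$ has degree $j$ in $s$. It is invariant under permutations and sign changes of $s$. For $j<2k$, it is therefore a symmetric polynomial of degree at most $k-1$ in $s_1^2,\ldots,s_k^2$. By Step 2, all terms with $j<2k$ in Lemma 4 vanish.

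For two independent draws,
$$\operatorname{rad}(\Delta\Delta')\le u\|U^\top U'\|\,\|\tilde U^\top\tilde U'\|.$$
The two norms are independent and at most one. Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^L$. Hence $\mathbb E\|U^\top U'\|^j\le\{C\min(1,j/L)\}^{j/2}$, and
$$\mathbb E|\Phi_j|\le\{Cu(1+n/j)\min(1,j/L)\}^j.$$
The product $(1+n/j)\min(1,j/L)$ is at most $2jn/L$, and also at most $1+n/L$. Since $u(1+n/L)\le2c_0$, for small $c_0$ we obtain
$$\chi^2(\mathsf P_1,\mathsf P_0)\le C\Big(\frac{un}L\Big)^{2k}\sum_{j\ge2k}j^{2k}(Cc_0)^{j-2k}\le Cc_0^{2k}\frac LN.$$
As $R\le N/L$, the bound (S.3) is at least $1-\alpha$ when $c_0$ is small enough. The statement about $\delta^*$ follows by combining this with Theorem 1, taking $\alpha=1/4$. $\square$

### S5. Proof of Theorem 3

**The case $n\ge2k$.** Theorem 2 gives $\delta^*\ge cp^{-1/(2k)}$. For the upper bound, fix an integer $J\ge1$ and let $\varepsilon=p^{-1/J}$. Constants may depend on $J$.

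If $a>b$, choose a bounded function $\zeta$ on $\mathbb R^d$, supported on the unit ball, with integral one and vanishing moments of orders $1,\ldots,J-1$. Put $\zeta_{il}=\varepsilon^{-d}\zeta(\mathbf X_{i,M_l}/\varepsilon)$, and let $f_l$ be the density of $\mathbf X_{i,M_l}$. If $a\le b$, put $\zeta_{il}=1$ and $f_l(0)=1$. Define
$$Z_l=\sum_{i=1}^k\zeta_{il}\mathbf X_{i,F_l}\mathbf X_{i,P_l}^\top,\qquad\tilde T=\frac1N\sum_l\frac{e_k(Z_lZ_l'^\top)}{(k!)^2},$$
where $Z_l'$ is formed in the same way from observations $k+1,\ldots,2k$.

For $a>b$, consider the function $z\mapsto f_l(z)\,\mathbb E(\mathbf X_{i,F_l}\mathbf X_{i,P_l}^\top\mid\mathbf X_{i,M_l}=z)$. It equals $f_l(0)H_l$ at zero. Under Assumption 1, its derivatives of order $J$ are uniformly bounded on the unit ball. Taylor's theorem gives
$$\mathbb E\,\zeta_{il}\mathbf X_{i,F_l}\mathbf X_{i,P_l}^\top=f_l(0)H_l+O(1/p),\qquad c\le f_l(0)\le C.$$
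The same statement is immediate for $a\le b$. The summands of $Z_l$ are independent and have rank at most one. As in Lemma 2, therefore,
$$\mathbb E\tilde T=\frac1N\sum_lf_l(0)^{2k}V_{l,k}+O(1/p).$$
This is $O(1/p)$ under the null hypothesis. In general it is at least $ch(a,b)^k-C/p$, by (S.5) and Jensen's inequality.

The variable $e_k(Z_lZ_l'^\top)$ is the product of the $2k$ weights and a fixed polynomial in the data. Its second moment is at most $C\varepsilon^{-2kd}$. Lemma 1 gives $\operatorname{Var}(\tilde T)\le Cp^{-1+2kd/J}$. By Chebyshev's inequality, $\delta^*\le Cp^{-1/(2k)+d/J}$. Since $J$ is arbitrary, the first case follows.

**The case $n<2k$.** We have $\delta^*\le\kappa^2L$, because $h(a,b)\le\kappa^2L$. It suffices to prove, for every fixed $J$, that $\delta^*\ge c_Jp^{-1/(J+1)}$ for large $p$.

For a symmetric $2k\times2k$ matrix $\Delta$, let $B=B(\Delta)$ be its lower left $k\times k$ block. Define
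$$\mathcal U=\{\Delta:\|\Delta\|\le1\},\qquad\mathcal N=\{\Delta\in\mathcal U:\det B=0\},\qquad\mathcal D=\det\Big(\frac{1+1\{i=j\}}2\frac{\partial}{\partial\Delta_{ij}}\Big)_{i,j}.$$
Let $\mathcal V$ be the space of polynomials $f$ of degree at most $J$ with $\mathcal Df=0$. Let $\mathcal V_0$ be the subspace of those that vanish on $\mathcal N$.

*Step 1: $\Phi_j(\cdot,\Delta')\in\mathcal V$ for $j\le J$.* If $\Delta'$ is positive definite, the Wishart moment generating function gives
$$\Phi_j(\Delta,\Delta')=\frac{\mathbb E\{\operatorname{tr}(\Delta W)\}^j}{2^jj!},$$
where $W$ is Wishart with $n$ degrees of freedom and scale $\Delta'$. Applying $\mathcal D$ to $\{\operatorname{tr}(\Delta W)\}^j$ gives a multiple of $\det W$, which is zero because $n<2k$. The identity $\mathcal D\Phi_j=0$ is polynomial in $\Delta'$, so it holds for every $\Delta'$.

*Step 2: no nonzero $f\in\mathcal V_0$ is nonnegative on $\mathcal U$.* Suppose that there is such an $f$. Take an interior point of $\mathcal U$ at which $B$ has rank $k-1$. Near it, $\mathcal N$ is a smooth hypersurface across which the irreducible polynomial $\det B$ changes sign. Since $f$ vanishes on this hypersurface, $\det B$ divides $f$. Since $f\ge0$, the quotient also vanishes there. Hence $f=\Psi q$, where $\Psi=(\det B)^2$ and $q\ne0$.

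Let $q_0$ be the nonzero homogeneous part of $q$ of lowest degree in $B$. The operator $\mathcal D$ equals $(-4)^{-k}\Psi(\partial_B)$ plus terms with fewer than $2k$ derivatives in $B$. Taking the part of $\mathcal Df=0$ of lowest degree in $B$ gives
$$\Psi(\partial_B)(\Psi q_0)=0.$$
Fix the diagonal blocks of $\Delta$ at values for which $q_0$ is a nonzero polynomial in $B$. Fischer's form $\langle f_1,f_2\rangle=\{f_1(\partial_B)f_2\}(0)$ is an inner product, because it makes the monomials orthogonal with positive norms. However,
$$\langle\Psi q_0,\Psi q_0\rangle=\langle q_0,\Psi(\partial_B)(\Psi q_0)\rangle=0,$$
which is a contradiction.

*Step 3: matching priors.* Consider evaluation at the points of $\mathcal U\setminus\mathcal N$ as linear functionals on the finite-dimensional space $\mathcal V_0$. Their convex hull contains zero. Otherwise, a separating hyperplane would give a nonzero $f\in\mathcal V_0$ that is nonnegative on $\mathcal U$. So there is a finitely supported probability measure $\omega$ on $\mathcal U\setminus\mathcal N$ that annihilates $\mathcal V_0$.

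A functional on $\mathcal V$ that annihilates $\mathcal V_0$ is a finite linear combination of evaluations at points of $\mathcal N$. Thus $\omega=\omega_+-\omega_-$ on $\mathcal V$, where $\omega_\pm$ are finitely supported nonnegative measures on $\mathcal N$. Since $1\in\mathcal V$, the measures $\omega_+$ and $\omega+\omega_-$ have the same mass. Normalize them to obtain $\pi_0$ and $\pi_1$. These agree on $\mathcal V$, and
$$\pi_0(\mathcal N)=1,\qquad\int s_k(B)^2\,d\pi_1>0.$$

*Step 4: embedding.* Choose $R\asymp p$ disjoint intervals of length $2k+d$. On the first $k$ and last $k$ variables of the $i$th interval, use the covariance matrix $I+\varepsilon\Delta_i$. The $\Delta_i$ are independent, each being zero with probability $1/2$ and otherwise drawn from $\pi_\iota$. All other variables are independent standard normal. Assumption 1 holds for small $\varepsilon$.

A cut between two consecutive variables splits at most one interval. Unless it leaves $k$ of the $2k$ selected variables on each side, the cross-covariance has rank at most $k-1$. In the remaining case, its nonzero part is $\varepsilon B(\Delta_i)$. Hence the first prior is supported on $\mathcal B(m,m)\subset\mathcal B(a,b)$.

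Under the second prior, each $\varepsilon B(\Delta_i)$ is a submatrix of a different $H_l$. By the law of large numbers, $h(a,b)\ge c_J\varepsilon^2$ with probability tending to one.

By Steps 1 and 3, all terms with $j\le J$ in Lemma 4 vanish. Therefore $\chi^2(\mathsf P_1,\mathsf P_0)\le C_J\varepsilon^{2J+2}$. Take $\varepsilon^{2J+2}$ to be a small constant multiple of $1/p$, and apply (S.3). $\square$

### S6. Proof of Theorem 4

Write $\operatorname{tail}(B)=\sum_{i>m}s_i(B)^2$ and $A^{[l]}=A_{(l+d,\,p],\,[1,\,l]}$. We first show that
$$D^2(a,b)\le2\sum_{l=1}^{N-1}\operatorname{tail}(A^{[l]}). \tag{S.6}$$
The argument is the sequential truncation used for tensor trains by Oseledets (2011).

For $l=1,\ldots,N-1$ in turn, multiply the current $l$th block on the right by $Q_l$. Here $Q_l$ is the projection onto the block's leading $m$ right singular vectors, or onto its row space if that space is smaller. Just before step $l$, the block equals $A^{[l]}$ multiplied on the right by a contraction. The squared change at this step is therefore at most $\operatorname{tail}(A^{[l]})$.

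After step $l$, the rows of the next block lie in $\operatorname{range}(Q_l)\oplus\mathbb R$. Hence the projections $Q_l\oplus I$ have decreasing ranges. It follows that the successive changes to each row are orthogonal, and that the final $l$th block has rank at most $m$. Reflecting the changes across the diagonal proves (S.6).

If $a\le b$, then $A^{[l]}=H_l^\infty$. If $a>b$, then (S.1) gives $\operatorname{tail}(A^{[l]})\le\kappa^4\operatorname{tail}(H_l^\infty)$. Since $d$ is fixed, Assumptions 1 and 3 bound the entry of $H_l^\infty$ for variables $i$ and $j$ by $C\beta^{i-j}$. Approximating $H_l^\infty$ by zero outside the window gives $\operatorname{tail}(H_l^\infty)\le t_l+C\beta^{2L}$. Thus
$$D^2(a,b)/p\le C\{h(a,b)+\beta^{2L}\}.$$
Take $L=a+1+\lceil\log(np)/\log(1/\beta)\rceil$. Then Assumption 2 holds, and
$$\beta^{2L}\le\rho\le Cn^{-1}p^{-1/(2k)}\{\log(np)\}^{3/2}.$$
Theorem 1 gives the upper bound.

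For the lower bound, use the priors of S4 with $L=a+1$. All nonzero off-diagonal entries are at bounded lags and have size at most $\sqrt u$. So Assumption 3 holds for small $c_0$.

The disjoint blocks $A_{F_{l_i},P_{l_i}}$ equal $B_i$ if $a\le b$, and $-(I-B_iB_i^\top)^{-1}B_i$ if $a>b$. The corresponding blocks of any admissible $\tilde A$ have rank at most $m$. Hence $D^2(a,b)\ge\sum_is_k(B_i)^2$. Under the second prior, this is at least $cpu$ with probability at least $1-4\eta$. Now apply (S.3) as in S4. $\square$

### S7. Proof of Theorem 5

(i) Every $b\ge K_a$ satisfies $\Sigma\in\mathcal B(a,b)$. At most $a$ of these values have $b<a$. By Theorem 1(i), they produce a rejection with total probability at most $\alpha/2$ when $C$ is large.

For $b\ge\max(a,K_a)$, we have $k=a+1$. Given $\mathcal F$, the statistic $T(a,b)$ is a centered Gaussian polynomial of degree at most $4k$. Hypercontractivity, (S.4), Minkowski's inequality and Lemma 3 give
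$$\|T(a,b)\|_q\le Cq^{2k}\tau\max_l\|w_l\|_q\le Cq^{2k^2}\tau.$$
Take $q=\log(2\bar K/\alpha)\ge2$. By Markov's inequality, each rejection probability is at most $\alpha/(2\bar K)$ when the constant in $\lambda$ is large. A union bound proves (i).

(ii) Apply Theorem 1(ii) to the pair $(a,K-1)$, for which $\rho\asymp\rho_K$, and combine it with (i).

(iii) Use the priors of S4 for the pair $(a,K-1)$, with $L$ replaced by $k=\min\{a+1,K\}$. In that construction, $L\ge a+1$ was needed, beyond $L\ge k$, only to count the blocks. The count is still of order $N$, now with a constant depending on $a$. Since $h$ is nondecreasing in the window length, the second prior gives $h(a,K-1)\ge c\rho_K$ with probability at least $1-4\eta$.

We check that the second prior is supported on $\mathcal B(a,K)$.

* If $K\le a$, the blocks occupy disjoint intervals and have rank at most $K$. Hence $\Sigma\in\mathcal B(K,K)\subset\mathcal B(a,K)$.
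* If $K>a$, each block in (2.1) for the pair $(a,K)$ meets at most one $B_i$. It cannot contain all $k$ rows and all $k$ columns of $B_i$, so its rank is at most $k-1=a$.

Thus $K_a=K$ under the second prior whenever $h(a,K-1)>0$, while $K_a\le K-1$ under the first prior. The test $1\{\tilde K\ge K\}$ has type I error at most $\alpha$. By (S.3), its maximal type II error over the stated class is at least $1-2\alpha$. $\square$
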